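\documentclass[12pt,reqno,intlimits]{amsart}

\usepackage{amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\ol}{\overline}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\const}{\operatorname{const}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

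\title[Minimax Mean-Variance Hedging]{Minimax Mean-Variance Hedging: Exact Solution for a Mean-Square Volatility Band and a Universal Bound for a Pointwise Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean-variance hedging under misspecified volatility in the formulation of Lazrieva and Toronjadze. Prices are continuous, the market price of risk is known, the mean-variance tradeoff is bounded, and neither the claim nor the strategy reacts to the volatility error. The filtration and the square-integrable claim are arbitrary. Suppose that the volatility of each risk factor lies in a band of relative half-width at most $\ol\rho<1$. When the band is imposed in conditional mean square, we reduce the minimax problem exactly to quadratic hedging with a penalty generated by one real supermartingale, and construct the unique minimax strategy. When the band is imposed pointwise, the worst-case excess risk of the same strategy is at most $\min\{\pi/2,\,K/(1-\ol\rho^2)\}$ times the minimax one. Here $K$ is the best constant in a Grothendieck type inequality for stochastic integrals, and we prove that $1.17<K\le\pi^4/(\pi^4-16)<1.2$. For entrywise errors in a volatility matrix we obtain a similar guarantee, with a factor between $K$ and $2K$.
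\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

In mean-variance hedging, which goes back to F\"ollmer and Sondermann \cite{FS}, one minimizes the expected squared difference between a contingent claim $H$ and the terminal wealth. The optimal strategy depends on the volatility. In a stochastic volatility model this quantity has to be estimated, so the hedger knows it only up to an error.

Lazrieva and Toronjadze \cite{LT}, continuing Toronjadze \cite{To}, describe this situation by the yield process
$$
  dR_t^\sg=\sg_t\,dS_t,\qquad dS_t=k_t\,dC_t+dM_t.
$$
Here $M$ is a continuous martingale with characteristic $C$, the market price of risk $k$ is known, and $\sg$ is any predictable process in a band around an estimate $\sg^0$. They pose the problem
\begin{equation}\label{1.1}
  \text{minimize}\quad \sup_\sg E\Big(H-x-\int_0^T\theta_t'\,dR_t^\sg\Big)^2\quad\text{over all strategies }\theta
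\end{equation}
and solve it for one asset driven by a Wiener process with $k=0$. In the general case they pass to a first order approximation, whose solution is the ordinary hedge for $\sg^0$, and leave (\ref{1.1}) open.

There are two difficulties. The supremum in (\ref{1.1}) is that of a convex functional. Moreover, one process $\theta$ must serve against every $\sg$, so the hedger cannot use the realized wealth as a state variable. The first order solution is not a safe substitute: for any fixed band its worst-case risk can exceed the minimax risk by a factor exponential in $T$ (see subsection 3.3).

Related problems have been studied by several authors. Tevzadze and Uzunashvili \cite{TU} solve a one-period version. Tevzadze and Toronjadze \cite{TT} treat a Markov utility problem by randomizing the coefficients, and obtain feedback strategies from a Bellman--Isaacs equation. With strategies depending on the price path, Ismail and Pham \cite{IP} solve a robust Markowitz problem, and Biagini et al.\ \cite{BMM} hedge special classes of claims on a driftless asset. Bartl et al.\ \cite{BNP} use the same information structure as (\ref{1.1}) and expand the value to first order in the size of the misspecification. For general games with open-loop controls, which lead to infinite-dimensional equations, see Li et al.\ \cite{LZZ}. We know of no published solution of (\ref{1.1}) for general claims with $k\ne0$, either exact or with a guarantee independent of the model.

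We now describe our results for one asset. The mean-variance tradeoff $\int_0^Tk^2dC$ and $C_T$ are assumed bounded, as they are in \cite{LT}. The filtration and the claim $H\in L^2(P)$ are arbitrary; as in (\ref{1.1}), the claim does not change with $\sg$. Write
$$
  \sg_t=\sg_t^0(1+\rho_th_t),\qquad 0\le\rho_t\le\ol\rho<1,
$$
where the relative half-width $\rho$ is a given predictable process. The \emph{pointwise band} of \cite{LT} is $|h_t|\le1$. We also consider the larger \emph{mean-square band}. In it $h$ may depend on independent randomness hidden from the hedger, and only
$$
  E(h_t^2\mid\cF_t)\le1
$$
is required. This is the form in which a filter of a latent volatility reports its accuracy. Nothing is assumed about the dependence between errors at different times. Let $V_\rho$ and $\ol V_\rho$ be the minimax risks for the two bands, so that $V_0$ is the classical minimal risk.

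The first result is the exact solution for the mean-square band (Theorem \ref{t3.1}):
\begin{equation}\label{1.2}
  \ol V_\rho=\inf_{v,\,m}E\bigg[\Big(H-x-\int_0^Tv\,dS\Big)^2
  +\int_0^T\frac{\rho^2}{1-\rho^2}\Big(\Gamma+\frac{(k\Gamma+\gamma)^2}{m}\Big)v^2\,dC\bigg].
\end{equation}
Here $m>0$, $\Gamma_t=1+E(\int_t^Tm\,dC\mid\cF_t)$ and $\gamma=d\la\Gamma,M\ra/dC$. No opponent is left in (\ref{1.2}), and the only state variables are the gain $v\cdot S$ and the supermartingale $\Gamma$. The minimax strategy is unique and equals
\begin{equation}\label{1.3}
  \theta_t^*=\frac{v_t^*}{\sg_t^0(1-\rho_t^2)},
\end{equation}
where $v^*$ is the limit of $v$ along any minimizing sequence. The denominator is the harmonic mean of the two ends of the band.

The second result is that the same strategy solves the original problem (\ref{1.1}) up to a small universal factor (Theorem \ref{t3.2}). If $J_\rho(\theta^*)$ denotes its worst-case risk over the pointwise band, then
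\begin{equation}\label{1.4}
  J_\rho(\theta^*)-V_0\le\ol V_\rho-V_0\le\min\Big\{\frac\pi2,\frac{K}{1-\ol\rho^2}\Big\}(V_\rho-V_0),
\end{equation}
where $K$ is an absolute constant and
\begin{equation}\label{1.5}
  1.17<K\le\frac{\pi^4}{\pi^4-16}=1.1965\ldots
\end{equation}
For example, let the volatility be known to within $20\%$. Then the excess risk of $\theta^*$ is at most $5/4$ of the minimax one, for every claim, market price of risk and horizon. Also, its total risk is at most the minimax risk for a band $12\%$ wider. We do not find the exact minimizer for the pointwise band. The two minimax risks are different in general, and $K$ cannot be lowered in the second inequality of (\ref{1.4}).

Both results hold for several assets with a separate band for each risk factor. For the entrywise errors in a volatility matrix considered in \cite{LT} we prove only an approximate result, with a factor which is at most $2K$ and tends to $K$ as the band shrinks (Theorem \ref{t3.3}).

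Section 2 contains the stochastic analysis behind these statements. In subsection 2.1 we define two norms of a stochastic integral, using real and Hilbert space valued integrands; $K$ is the largest ratio of their squares. In subsection 2.2 the second norm is expressed through $\Gamma$. In subsection 2.3 we prove (\ref{1.5}) by imitating a vector integral with a reflected real one, and testing the latter against a Wright--Fisher diffusion (Theorem \ref{t2.1}).

Section 3 is devoted to hedging. Subsection 3.1 describes the market, subsection 3.2 treats the mean-square band, subsection 3.3 the pointwise band, and subsection 3.4 entrywise errors.

Several ingredients come from elsewhere. The passage to the mean-square band is a semidefinite relaxation. For finite-dimensional robust least squares, such relaxations and the link with quadratic penalties are due to El Ghaoui and Lebret \cite{EL}. The constant $\pi/2$ and the domination of an operator by a weighted $L^2$ norm belong to the little Grothendieck theorem, see Pisier \cite[\S5]{Pi} and Nesterov \cite{Ne}. For general operators $\pi/2$ cannot be improved, so (\ref{1.5}) depends on the structure of stochastic integrals. Our weights are a form of the Riccati condition in the stochastic bounded real lemma \cite{HP}. The reduction of vector integrals to the plane follows an idea of Kallenberg and Sztencel \cite{KS}. Diffusions have been used, in another way, to round semidefinite programs, see Eldan and Naor \cite{EN}. For diffusions with linear drift and a prescribed invariant law see Bibby et al.\ \cite{BSS}. The harmonic mean already appears in the randomized Hamiltonian of \cite{TT}. Standard facts of stochastic calculus are taken from Revuz and Yor \cite{RY}.

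\section{A Grothendieck Type Inequality for Stochastic Integrals}

\subsection{Basic model. Scalar and vector norms}
Let $(\Omega,\cF,F=(\cF_t)_{0\le t\le T},P)$, $T<\infty$, satisfy the usual conditions, with $\cF_0$ trivial and $\cF_T=\cF$. Let $M$ be a continuous $\bR^d$-valued martingale with $M_0=0$, $\la M^j\ra=C$ for all $j$, and $\la M^i,M^j\ra=0$ for $i\ne j$. For a predictable $\bR^d$-valued process $k$ put
$$
  S_t=M_t+\int_0^tk\,dC,\qquad \cK_t=\int_0^t|k|^2dC.
$$
We assume throughout:

\smallskip
(B) the random variables $C_T$ and $\cK_T$ are bounded.
\smallskip

Let $\mu$ be the finite measure $dC\,dP$ on the predictable $\sg$-algebra, and let $L_d^2=L^2(\mu;\bR^d)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm with respect to $\mu$ or $P$, and $|z|_1=\sum_j|z_j|$. For $f\in L_d^2$ write
$$
  f\cdot S=\sum_j\int_0^\cdot f_j\,dS^j,\qquad Gf=(f\cdot S)_T.
$$
Since $C$ is continuous, we do not distinguish a c\`adl\`ag process from its left limit in integrals with respect to $\mu$. The following facts are well known (cf.\ Monat and Stricker \cite{MS}).

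\begin{proposition}\label{p2.1}
For $f\in L_d^2$,
\begin{equation}\label{2.1}
  E\sup_t(f\cdot S)_t^2\le\const\|f\|^2,\qquad \|f\|^2\le\const\|Gf\|^2.
\end{equation}
If $Y$ is a square-integrable martingale and $Z_j=d\la Y,M^j\ra/dC$, then
\begin{equation}\label{2.2}
  G^*Y_T=kY+Z.
\end{equation}
\end{proposition}

\begin{proof}
The first inequality follows from the Doob and Cauchy--Schwarz inequalities. If $X=f\cdot S$, the drift of $e^{2\cK}X^2$ with respect to $C$ is
$$
  e^{2\cK}\big(2|k|^2X^2+2Xf'k+|f|^2\big)\ge|f|^2/2.
$$
Taking expectations gives the second inequality. Finally, $E(Y_TGf)=\int f'(kY+Z)\,d\mu$ by integration by parts.
\end{proof}

Let $\bH=L^2(0,1)$, with norm $|\cdot|$ and scalar product $(\cdot,\cdot)$. Real numbers are identified with constant functions. If the components $f_j$ are $\bH$-valued, $f\cdot S$ is defined coordinatewise in an orthonormal basis, and (\ref{2.1}) remains true.

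\begin{definition}\label{d2.1}
For $w\in L_d^2$ put
\begin{align*}
  N(w)&=\sup\{\|Gf\|:\ f_j\text{ predictable, real-valued},\ |f_j|\le|w_j|\},\\
  \ol N(w)&=\sup\{\|Gf\|:\ f_j\text{ predictable, $\bH$-valued},\ |f_j|\le|w_j|\}.
\end{align*}
Denote by $K$ the least constant such that $\ol N(w)^2\le KN(w)^2$ for all $d$, all models satisfying (B), and all $w$.
\end{definition}

Both functionals are homogeneous and increase with each $|w_j|$. They are subadditive, since an integrand bounded by $|w_j|+|\tilde w_j|$ can be split in proportion to the two terms. By (\ref{2.1}) they are continuous norms on $L_d^2$.

Let $\cM$ be the set of predictable $\bR^d$-valued processes whose components are positive, bounded and bounded away from zero. It is convex, and dense in the nonnegative cone of $L_d^2$.

\subsection{Characterization of the vector norm}
For $m\in\cM$ define
\begin{equation}\label{2.3}
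\begin{gathered}
  \Gamma_t=1+E\Big(\int_t^T|m|_1\,dC\,\Big|\,\cF_t\Big),\qquad \gamma_j=\frac{d\la\Gamma,M^j\ra}{dC},\\
  \beta_j=k_j\Gamma+\gamma_j,\qquad \lb_j^m=\Gamma+\frac{\beta_j^2}{m_j}.
\end{gathered}
\end{equation}
The process $\Gamma$ and its martingale part are bounded. Hence $\beta\in L_d^2$ and $\lb_j^m\in L^1(\mu)$.

For $w\in\cM$ and $\zeta\in L_d^2$ put
$$
  q^\zeta=2\,\zeta\cdot S+\int_0^\cdot|w|^2dC,\qquad
  \cZ(w)=\{\zeta\in L_d^2:\ \zeta_j^2\le q^\zeta w_j^2\ \ \mu\text{-a.e., }j=1,\dots,d\}.
$$
If $\zeta\in\cZ(w)$, then $q^\zeta_t\ge0$ for all $t$. Indeed, $dC$ does not charge the open set $\{q^\zeta<0\}$, while $q^\zeta$ starts from zero and is constant on every interval on which $C$ is constant.

\begin{proposition}\label{p2.2}
$1.$ For every $m\in\cM$ and every square-integrable $f$ with $\bH$-valued components,
\begin{equation}\label{2.4}
  \|Gf\|^2\le\int\sum_j\lb_j^m|f_j|^2\,d\mu.
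\end{equation}

$2.$ For every $w\in\cM$,
\begin{equation}\label{2.5}
  \ol N(w)^2=\sup_{\zeta\in\cZ(w)}Eq_T^\zeta=\inf_{m\in\cM}\int\sum_j\lb_j^mw_j^2\,d\mu.
\end{equation}

$3.$ In the definition of $\ol N$ it suffices to use integrands with values in a fixed plane of $\bH$.
\end{proposition}

\begin{proof}
1. Let $q=2\,\zeta\cdot S+\int a\,dC$, where $\zeta\in L_d^2$ and $a$ is bounded and predictable. Then $\sup_t|q_t|\in L^2(P)$, so the local martingales in It\^o's formula for $\Gamma q$ are martingales. Since $\Gamma_T=1$, we get
\begin{equation}\label{2.6}
  Eq_T+\int q|m|_1\,d\mu=\int(\Gamma a+2\zeta'\beta)\,d\mu.
\end{equation}
For bounded $f$ apply this to $q=|f\cdot S|^2$, for which $\zeta_j=(f\cdot S,f_j)$ and $a=\sum_j|f_j|^2$. As $|\zeta_j|\le\sqrt q\,|f_j|$, we have
$$
  2\zeta_j\beta_j-m_jq\le\beta_j^2|f_j|^2/m_j,
$$
and (\ref{2.4}) follows. The general case is obtained by truncation.

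2. Let $I$ be the infimum in (\ref{2.5}). By part 1, $\ol N(w)^2\le I$. Introduce the Lagrangian
$$
  \cL(\zeta,m)=Eq_T^\zeta+\int\sum_jm_j\Big(q^\zeta-\frac{\zeta_j^2}{w_j^2}\Big)d\mu.
$$
It is affine in $m$. Its infimum over $m\in\cM$ is $Eq_T^\zeta$ if $\zeta\in\cZ(w)$, and $-\infty$ otherwise. By (\ref{2.6}),
$$
  \cL(\zeta,m)=\int\sum_j\Big(\Gamma w_j^2+2\zeta_j\beta_j-\frac{m_j\zeta_j^2}{w_j^2}\Big)d\mu.
$$
So $\cL(\cdot,m)$ is concave and continuous, its upper level sets are weakly compact, and its maximum is $\int\sum_j\lb_j^mw_j^2\,d\mu\ge I$.

Fix $I'<I$. The sets $\{\zeta:\cL(\zeta,m)\ge I'\}$, $m\in\cM$, have the finite intersection property. Indeed, suppose that those corresponding to $m^1,\dots,m^n$ have no common point. Separate $(I',\dots,I')$ from the convex set of all $z\in\bR^n$ such that, for some $\zeta$, $z_i\le\cL(\zeta,m^i)$ for every $i$. This gives a convex combination $m$ of the $m^i$ with $\sup_\zeta\cL(\zeta,m)\le I'$, a contradiction. By compactness all the sets have a common point. Therefore
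$$
  I\le\sup_{\zeta\in\cZ(w)}Eq_T^\zeta.
$$

It remains to show that $Eq_T^\zeta\le\ol N(w)^2$ for $\zeta\in\cZ(w)$. Identify a plane of $\bH$ with $\mathbb C$. For $\ve>0$ put $Q=q^\zeta+\ve^2$ and
$$
  z_j=\frac{\zeta_j+\mathrm i\sqrt{Qw_j^2-\zeta_j^2}}{Q},\qquad\text{so that}\quad |z_j|^2=\frac{w_j^2}{Q}.
$$
Let $X$ solve $dX=X\sum_jz_j\,dS^j$, $X_0=\ve$. Then
$$
  d|X|^2=|X|^2\sum_j\big(2\operatorname{Re}z_j\,dS^j+|z_j|^2dC\big)=|X|^2\,\frac{dQ}{Q},
$$
whence $|X|^2=Q$. The integrands $f_j=Xz_j$ satisfy $|f_j|=w_j$ and $Gf=X_T-\ve$. Thus $(Eq_T^\zeta)^{1/2}\le\ol N(w)+\ve$.

3. The last construction proves the assertion for $w\in\cM$. It extends to all $w$, because the supremum over planar integrands is also a continuous norm.
\end{proof}

\subsection{Comparison of the two norms}
For a continuous function $X$ on $[0,T]$ write
$$
  \sD(X)=\max_{0\le s\le T}(X_T-X_s).
$$
The next two propositions show that real integrands can imitate reflection at zero and independent noise.

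\begin{proposition}\label{p2.3}
If $f\in L_d^2$ and $|f_j|\le|w_j|$ for all $j$, then $\|\sD(f\cdot S)\|\le N(w)$.
\end{proposition}

\begin{proof}
Let $X=f\cdot S$ and $\tau_i=\inf\{t:X_t=-i\ve\}\wedge T$, $i\ge0$. Put $g=(-1)^if$ on $(\tau_i,\tau_{i+1}]$. If $-n\ve$ is the lowest of these levels visited by $X$, then
$$
  Gg=-\ve\sum_{i<n}(-1)^i+(-1)^n(X_T+n\ve).
$$
Hence $\sD(X)\le|Gg|+2\ve$. Since $\|Gg\|\le N(w)$, it remains to let $\ve\to0$.
\end{proof}

\begin{proposition}\label{p2.4}
Let $w\in\cM$, and let $c$ be predictable with $|c_j|\le w_j$. Put $A=\int_0^\cdot(|w|^2-|c|^2)\,dC$, and let $B$ be a Wiener process independent of $\cF$. Then the process $\Xi_t=(c\cdot S)_t+B_{A_t}$ satisfies $\|\sD(\Xi)\|\le N(w)$.
\end{proposition}

\begin{proof}
For $n\ge1$ let $t_i^n=\inf\{t:C_t\ge i2^{-n}\}\wedge T$. These stopping times divide $[0,T]$ into at most $\const 2^n$ intervals, and the partitions are nested. Take independent variables $U_{ij}$, uniform on $(-1,1)$ and independent of $\cF$. Denote integration over them by $E_U$, and put
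$$
  f_j^n=w_j\sgn(c_j/w_j-U_{ij})\quad\text{on }(t_{i-1}^n,t_i^n].
$$
Then $E_Uf_j^n=c_j$ and $E_U(f_j^n-c_j)^2=w_j^2-c_j^2$. We choose versions of the stochastic integrals which are jointly measurable in $\omega$ and the $U_{ij}$. Proposition \ref{p2.3}, applied for each value of the $U_{ij}$, gives
\begin{equation}\label{2.7}
  E\,\sD(f^n\cdot S)^2\le N(w)^2.
\end{equation}

Let $\Delta^{n,i}=\big(I_{(t_{i-1}^n,t_i^n]}(f^n-c)\big)\cdot S$. Given $\cF$, the variables $\Delta_T^{n,i}$, $i\ge1$, are independent. They are centered by the stochastic Fubini theorem. The Burkholder--Davis--Gundy inequality and (B) yield $E\sup_t|\Delta_t^{n,i}|^4\le\const 4^{-n}$, so
\begin{equation}\label{2.8}
  E\sum_i|\Delta_T^{n,i}|^4\le\const 2^{-n}.
\end{equation}
By It\^o's formula and the stochastic Fubini theorem,
$$
  \sum_{i\le l}E_U|\Delta_T^{n,i}|^2=A_{t_l^n}+2(g^n\cdot S)_{t_l^n},
$$
where $g^n=E_U[\Delta^{n,i}(f^n-c)]$ on $(t_{i-1}^n,t_i^n]$. By (\ref{2.1}),
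\begin{equation}\label{2.9}
  E\sup_t(g^n\cdot S)_t^2\le\const\sum_i2^{-n}E\sup_t|\Delta_t^{n,i}|^2\le\const 2^{-n}.
\end{equation}

The bounds (\ref{2.8}) and (\ref{2.9}) are summable in $n$. Hence Lyapunov's central limit theorem applies conditionally on $\cF$, for almost every $\omega$. For fixed $n_0$ it shows that the conditional law of the values of $f^n\cdot S$ at the points $t_l^{n_0}$ converges to that of the values of $\Xi$ at these points. By (\ref{2.7}) and Fatou's lemma,
$$
  E\Big(\max_l\big(\Xi_T-\Xi_{t_l^{n_0}}\big)\Big)^2\le N(w)^2.
$$
The process $\Xi$ is continuous and is constant on the intervals of constancy of $C$. So the maximum increases to $\sD(\Xi)$ as $n_0\to\infty$.
\end{proof}

The main step is the following inequality. It compares a reflected Wiener process with an arbitrary deterministic drift to the solution of an integral equation.

\begin{proposition}\label{p2.5}
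Let $b$, $A$ and $r$ be deterministic continuous functions on $[0,T]$. Suppose that $b_0=A_0=0$, $A$ is nondecreasing, $r>0$, and
\begin{equation}\label{2.10}
  r_t=r_0+b_t+\int_0^t\frac{dA_s}{2r_s}.
\end{equation}
If $B$ is a Wiener process and $\Xi_t=b_t+B_{A_t}$, then
$$
  r_T\le r_0+\Big(\frac{\pi^4}{\pi^4-16}\Big)^{1/2}\|\sD(\Xi)\|.
$$
\end{proposition}

\begin{proof}
Put $\alpha_t=\int_0^tdA/(2r^2)$. Integration by parts gives
\begin{equation}\label{2.11}
  e^{\alpha_T}r_T-r_0=\int_0^Te^{\alpha}\,db+\int_0^Te^{\alpha}\,\frac{dA}{r}.
\end{equation}
The first integral exists in the Riemann--Stieltjes sense, since $e^\alpha$ has finite variation.

Let $p=\pi^2/4$. Let $\nu$ be the stationary Wright--Fisher diffusion on $[0,1]$ given by
$$
  d\nu=\big[(p-1)(1-\nu)-p\nu\big]ds+\sqrt{2p\,\nu(1-\nu)}\,dW,
$$
where $W$ is a Wiener process. Its invariant law is the beta law with parameters $(p-1)/p$ and $1$. Thus $y=\nu^{1/p}$ has, at each time, the density $(p-1)y^{p-2}$ on $(0,1)$. As long as $y>0$, It\^o's formula gives
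\begin{equation}\label{2.12}
  dy=-y\,ds+\sqrt2\,a(y)\,dW,\qquad a(y)=p^{-1/2}y^{1-p/2}\sqrt{1-y^p}.
\end{equation}
We have $Ey_0=(p-1)/p$ and $Ey_0^2=(p-1)/(p+1)$. The substitution $z=y^{p/2}$ shows that
\begin{equation}\label{2.13}
  Ea(y_0)=\frac{p-1}{\sqrt p}\cdot\frac2p\int_0^1\sqrt{1-z^2}\,dz=\frac{p-1}{p}\cdot\frac{\pi}{2\sqrt p}=Ey_0.
\end{equation}
The value of $p$ was chosen to make the last equality true.

Only the law of $\Xi$ matters, so we may take $B_{A_t}=\int_0^t\sqrt2\,r_s\,dW_{\alpha_s}$. Put $\ol y_t=y_{\alpha_t}$ and $\tau_s=\inf\{t\in[s,T]:\ol y_t=0\}$, with $\inf\varnothing=\infty$. The process
$$
  L_t^s=e^{\alpha_t}\,\ol y_t\,I_{\{t<\tau_s\}},\qquad s\le t\le T,
$$
is a bounded continuous martingale, and
\begin{equation}\label{2.14}
  d\la L^s,B_A\ra_t=I_{\{t<\tau_s\}}\,e^{\alpha_t}a(\ol y_t)\,\frac{dA_t}{r_t}.
\end{equation}
To see this, use (\ref{2.12}) up to the first time after $s$ at which $\ol y\le1/n$, and let $n\to\infty$. The stopped martingales are uniformly bounded, so they converge in $L^2$.

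Take a partition $0=s_0<\dots<s_n=T$. The events $\{\tau_{s_i}>T\}$ increase with $i$. Therefore
$$
  \sD(\Xi)\ge\sum_{i<n}I_{\{\tau_{s_i}>T\}}(\Xi_{s_{i+1}}-\Xi_{s_i}).
$$
Multiply by $e^{\alpha_T}\ol y_T\ge0$ and take expectations. By (\ref{2.14}),
\begin{align*}
  e^{\alpha_T}E\big[\ol y_T\sD(\Xi)\big]&\ge\sum_{i<n}E\big[L_T^{s_i}(\Xi_{s_{i+1}}-\Xi_{s_i})\big]\\
  &=Ey_0\sum_{i<n}e^{\alpha_{s_i}}(b_{s_{i+1}}-b_{s_i})
  +\sum_{i<n}\int_{s_i}^{s_{i+1}}e^{\alpha_t}E\big[a(\ol y_t)I_{\{t<\tau_{s_i}\}}\big]\frac{dA_t}{r_t}.
\end{align*}
Let the mesh tend to zero. For each fixed $t$ we have $\ol y_t>0$ a.s., so by continuity the indicator in the last integral tends to one. Dominated convergence, (\ref{2.13}) and (\ref{2.11}) give
$$
  e^{\alpha_T}E\big[\ol y_T\sD(\Xi)\big]\ge Ey_0\,(e^{\alpha_T}r_T-r_0).
$$
By the Cauchy--Schwarz inequality, $r_T-r_0\le\|y_0\|\,\|\sD(\Xi)\|/Ey_0$. Finally,
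$$
  \frac{Ey_0^2}{(Ey_0)^2}=\frac{p^2}{p^2-1}=\frac{\pi^4}{\pi^4-16}.
$$
\end{proof}

\begin{theorem}\label{t2.1}
The constant of Definition $\ref{d2.1}$ satisfies
$$
  1.17<K\le\frac{\pi^4}{\pi^4-16}.
$$
The lower bound holds already for $d=1$, a Wiener process $M$, and deterministic $k$ and $w$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By continuity we may assume that $w\in\cM$. Let $\zeta\in\cZ(w)$, $r=(q^\zeta+\ve^2)^{1/2}$ and $c=\zeta/r$. Then $|c_j|\le w_j$ and
$$
  dr=c'\,dS+\frac{|w|^2-|c|^2}{2r}\,dC.
$$
Thus (\ref{2.10}) holds for almost every $\omega$, with $b=c\cdot S$ and $A$ as in Proposition \ref{p2.4}. Apply Proposition \ref{p2.5} conditionally on $\cF$, and then Proposition \ref{p2.4}. We obtain
$$
  (Eq_T^\zeta)^{1/2}\le\|r_T\|\le\ve+\Big(\frac{\pi^4}{\pi^4-16}\Big)^{1/2}N(w).
$$
Now let $\ve\to0$ and use (\ref{2.5}).

\emph{Lower bound.} Let $d=1$, let $M$ be a Wiener process, and let $T=2n$. For $i=1,\dots,n$ put
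$$
  k=0,\ \ w=n^{-1/2}\ \text{ on }(2i-2,2i-1];\qquad k=a_i/\ve,\ \ w=\ve\ \text{ on }(2i-1,2i],
$$
where $a_i=\sqrt{i/n}-\sqrt{(i-1)/n}+\frac35I_{\{i=n\}}$.

We first bound $N(w)$ from above. The functional $\|Gf\|$ is convex and continuous. By the Krein--Milman theorem it suffices to consider $|f|=w$. For such $f$ and $X=f\cdot S$, Tanaka's formula and Skorokhod's lemma give $|X_T|=\sD((f\sgn X)\cdot S)$, where $\sgn0=-1$. The martingale part of $(f\sgn X)\cdot S$ has the law of $w\cdot M$, and its drift is at most $wk$. Hence $N(w)\le\|\sD(w\cdot S)\|$. As $\ve\to0$ and then $n\to\infty$, this bound tends to $\|\chi_1+\frac35\|$, where $\chi$ is the Skorokhod reflection at zero of $B_t+\sqrt t$.

By scaling, $e^{-s/2}\chi_{e^s}$ is stationary. It is a reflected diffusion with unit variance and drift $(1-z)/2$. So $\chi_1$ has a density proportional to $e^{-(z-1)^2/2}$ on $z>0$, and
$$
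  E\chi_1=1+\frac{e^{-1/2}}{\int_{-1}^\infty e^{-z^2/2}dz}<1.288,\qquad E\chi_1^2=1+E\chi_1.
$$
Consequently $E(\chi_1+\frac35)^2<4.194$.

To bound $\ol N(w)$ from below, define $\zeta$ and $q=q^\zeta$ successively. On $(2i-2,2i-1]$ put $\zeta=0$, so that $q$ increases by $1/n$. On $(2i-1,2i]$ put
$$
  \zeta_t=\ve\big(\sqrt{q_{2i-1}}+\ve(S_t-S_{2i-1})\big),\quad\text{so that}\quad q_t=\zeta_t^2/\ve^2.
$$
Then $\zeta\in\cZ(w)$. As $\ve\to0$, $\sqrt{q_T}$ tends to $n^{-1/2}s_n+\frac35$, where
$$
  s_0=0,\qquad s_i=\sqrt{s_{i-1}^2+1}+\sqrt i-\sqrt{i-1}.
$$
Let $l=\liminf_i s_i/\sqrt i\ge1$. Since $s_i^2-s_{i-1}^2\ge1+2s_{i-1}(\sqrt i-\sqrt{i-1})$, taking Ces\`aro means gives $l^2\ge1+l$. Thus $l\ge(1+\sqrt5)/2>1.618$. By (\ref{2.5}) and Fatou's lemma,
$$
  K\ge\frac{(1.618+0.6)^2}{4.194}>1.17.
$$
\end{proof}

\section{Minimax Mean-Variance Hedging}

\subsection{A financial market model with two classes of alternatives}
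We keep the setting of subsection 2.1, including (B). The market consists of a bond with price one and $d$ stocks with yield process $dR^\sg=\sg\,dS$. The nominal volatility $\sg^0$ is a predictable $d\times d$ matrix process, bounded together with its inverse. A strategy $\theta\in L_d^2$ gives the amounts invested in the stocks. We call $u=(\sg^0)'\theta$ its \emph{exposure}; the map $\theta\mapsto u$ is an isomorphism of $L_d^2$.

Fix a claim $H\in L^2(P)$ and an initial capital $x$, and put $\xi=H-x$. By (\ref{2.1}) the range of $G$ is closed, and there is a unique decomposition
\begin{equation}\label{3.1}
  \xi=G\varphi+\xi^\perp,\qquad \varphi\in L_d^2,\quad \xi^\perp\perp G(L_d^2).
\end{equation}
The strategy $\theta^0$ with exposure $\varphi$ is the ordinary mean-variance hedge. It is the strategy of \cite[Theorem 3.1]{LT}, and its nominal risk is $V_0=\|\xi^\perp\|^2$.

Let $\rho$ be a predictable $\bR^d$-valued process with $0\le\rho_j\le\ol\rho<1$, where $\ol\rho$ is a constant. Below, products, quotients and functions of vectors are taken componentwise, unless a transposition is written. Put
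$$
  \kappa=\frac{\rho}{\sqrt{1-\rho^2}}.
$$
The alternatives have the form
\begin{equation}\label{3.2}
  \sg=\sg^0\diag(1+\rho h),
\end{equation}
so that the terminal gain of $\theta$ is $G((1+\rho h)u)$.

\begin{definition}\label{d3.1}
The \emph{pointwise band} consists of the predictable $h$ with $h_j\in[-1,1]$. The \emph{mean-square band} consists of the predictable $h$ whose components take values in the unit ball of $\bH$. Denote the suprema of
$$
  \|\xi-G((1+\rho h)u)\|^2
$$
over these two classes by $J_\rho(\theta)$ and $\ol J_\rho(\theta)$ respectively. Put $V_\rho=\inf_\theta J_\rho(\theta)$ and $\ol V_\rho=\inf_\theta\ol J_\rho(\theta)$.
\end{definition}

An element of $\bH$ is a function of a uniform random variable $U$, which we take independent of $\cF$. So the mean-square band consists of the real processes $h_t(\omega,U)$ with $E(h_{j,t}^2\mid\cF_t)\le1$, and the risk is the expected squared hedging error on the product space. The variable $U$ may encode the whole path of an independent latent noise.

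Clearly $J_\rho\le\ol J_\rho$, and both functionals are continuous by (\ref{2.1}). The definition of $V_\rho$ makes sense for every bounded $\rho\ge0$; this is used in (\ref{3.10}).

\begin{remark}\label{r3.1}
For $d=1$ and $\rho=\delta/|\sg^0|$ the pointwise band is $|\sg-\sg^0|\le\delta$, so minimizing $J_\rho$ is the minimax problem of \cite{LT}. The additional requirement in \cite{LT} that the perturbation have full rank does not affect the suprema, by continuity.
\end{remark}

\subsection{Mean-square band. Construction of the minimax strategy}
For $v\in L_d^2$ and $m\in\cM$, with $\lb^m$ given by (\ref{2.3}), define
\begin{align}
  \cR(v,m)&=\|\xi-Gv\|^2+\int\sum_j\lb_j^m\kappa_j^2v_j^2\,d\mu,\label{3.3}\\
  \Phi(v)&=\|\xi-Gv\|^2+\ol N(\kappa v)^2.\label{3.4}
\end{align}
By (\ref{2.4}), $\Phi(v)\le\cR(v,m)$. The functional $\Phi$ is continuous, and strongly convex by (\ref{2.1}). Hence it has a unique minimizer $v^*$, and
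\begin{equation}\label{3.5}
  \Phi(v)\ge\Phi(v^*)+\|G(v-v^*)\|^2.
\end{equation}

For fixed $m$, the functional $\cR(\cdot,m)$ is quadratic and coercive on the Hilbert space $\{v:\int\sum_j(1+\lb_j^m\kappa_j^2)v_j^2\,d\mu<\infty\}$, which contains all bounded predictable processes. So it has a unique minimizer $v^m$. By (\ref{2.2}), $v^m$ is characterized by the linear equation
\begin{equation}\label{3.6}
  \kappa^2\lb^mv^m=kY+Z,\qquad Y_t=E(\xi-Gv^m\mid\cF_t),\quad Z_j=\frac{d\la Y,M^j\ra}{dC}.
\end{equation}

\begin{theorem}\label{t3.1}
In the model $(\ref{3.2})$, under condition {\rm(B)} and for any $H\in L^2(P)$, the following assertions hold.

$1.$ For every $m\in\cM$, the strategy $\theta^m$ with exposure $v^m/(1-\rho^2)$ satisfies $\ol J_\rho(\theta^m)\le\cR(v^m,m)$.

$2.$ The minimax risk for the mean-square band is
\begin{equation}\label{3.7}
  \ol V_\rho=\Phi(v^*)=\inf_{v\in L_d^2,\ m\in\cM}\cR(v,m).
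\end{equation}

$3.$ The unique minimizer of $\ol J_\rho$ is
\begin{equation}\label{3.8}
  \theta^*=((\sg^0)')^{-1}\frac{v^*}{1-\rho^2}.
\end{equation}
Moreover, $\|G(v-v^*)\|^2\le\cR(v,m)-\ol V_\rho$ for all $v$ and $m$. In particular, $v\to v^*$ along every minimizing sequence in $(\ref{3.7})$.
\end{theorem}

\begin{proof}
1. Write $v=v^m$, $\lb=\lb^m$ and $u=v/(1-\rho^2)$. Let $h$ belong to the mean-square band, and put $\ol h_j=(h_j,1)$. Then
$$
  (1+\rho h)u=v+g,\qquad g=\rho(h+\rho)u.
$$
By (\ref{3.6}), $G^*Y_T=\rho^2\lb u$. Use this identity for the cross term and (\ref{2.4}) for $\|Gg\|^2$. We get
\begin{align*}
  \|Y_T-Gg\|^2&\le\|Y_T\|^2+\int\sum_j\lb_j\rho_j^2u_j^2\big(|h_j+\rho_j|^2-2\rho_j(\ol h_j+\rho_j)\big)\,d\mu\\
  &=\|Y_T\|^2+\int\sum_j\lb_j\rho_j^2u_j^2\big(|h_j|^2-\rho_j^2\big)\,d\mu.
\end{align*}
The conditional mean $\ol h$ has cancelled. Since $|h_j|\le1$ and $\rho^2(1-\rho^2)u^2=\kappa^2v^2$, the right-hand side is at most $\cR(v,m)$.

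2. We first show that every strategy $\theta$, with exposure $u$, satisfies
\begin{equation}\label{3.9}
  \ol J_\rho(\theta)\ge\Phi(v),\qquad v=(1-\rho^2)u.
\end{equation}
Let $f_j$ be $\bH$-valued with $|f_j|\le\kappa_j|v_j|$. Apply a linear isometry of $\bH$ into the orthogonal complement of the constants; this does not change $\|Gf\|$. We may then write $f=\kappa ve$, where $|e_j|\le1$ and $(e_j,1)=0$. The process
$$
  h=-\rho+\sqrt{1-\rho^2}\,e
$$
belongs to the mean-square band, and $(1+\rho h)u=v+f$. The corresponding risk is $\|\xi-Gv\|^2+\|Gf\|^2$. Taking the supremum over $f$ gives (\ref{3.9}).

By (\ref{3.9}) and part 1, $\Phi(v^*)\le\ol V_\rho\le\inf\cR$. For bounded $v$, apply (\ref{2.5}) to $w_j=\kappa_j|v_j|+\ve$ and let $\ve\to0$. This gives $\inf_m\cR(v,m)\le\Phi(v)$. Bounded processes are dense and $\Phi$ is continuous, so $\inf\cR\le\Phi(v^*)$. This proves (\ref{3.7}).

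3. The estimate of $\|G(v-v^*)\|$ follows from (\ref{3.5}) and $\Phi\le\cR$. Choose $m_n$ with $\cR(v^{m_n},m_n)\to\ol V_\rho$. By this estimate and (\ref{2.1}), $\theta^{m_n}\to\theta^*$. Part 1 and continuity give $\ol J_\rho(\theta^*)=\ol V_\rho$. Finally, by (\ref{3.9}) the exposure of any minimizer satisfies $(1-\rho^2)u=v^*$.
\end{proof}

\begin{remark}\label{r3.2}
The theorem remains true for some smaller classes of alternatives, because the isometry in the proof of (\ref{3.9}) is at our disposal. If its range consists of centered Gaussian variables, the errors $h$ are conditionally Gaussian. By part 3 of Proposition \ref{p2.2}, we may instead use the plane spanned by $\sqrt2\cos2\pi U$ and $\sqrt2\sin2\pi U$. Then
$$
  1+\rho_jh_j\ge1-\rho_j^2-\rho_j\sqrt{2(1-\rho_j^2)}.
$$
So for $\ol\rho^2<1/3$ nothing changes if the factors $1+\rho_jh_j$ are required to be positive.
\end{remark}

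\begin{remark}\label{r3.3}
For $d=1$ and fixed $m$, (\ref{3.3}) has the form of the reduced problem of mean-variance hedging under partial information. For continuous filtrations, Mania et al.\ \cite{MTT} solve that problem in feedback form by a triangular system of backward equations.

If $k=0$, then $\ol N(w)=\|w\|$, so $v^*=(1-\rho^2)\varphi$ and $\theta^*=\theta^0$. This agrees with the driftless example of \cite{LT}.
\end{remark}

\subsection{Pointwise band. A universal bound}
We now return to the problem (\ref{1.1}).

\begin{theorem}\label{t3.2}
In the model $(\ref{3.2})$, under condition {\rm(B)} and for any $H\in L^2(P)$, the strategy $(\ref{3.8})$ satisfies
\begin{equation}\label{3.10}
  V_\rho\le J_\rho(\theta^*)\le\ol V_\rho\le V_{\rho^+},\qquad\text{where}\quad\rho^+=\frac{\sqrt K\,\rho}{\sqrt{1-\rho^2}},
\end{equation}
and
\begin{equation}\label{3.11}
  \ol V_\rho-V_0\le\min\Big\{\frac\pi2,\frac{K}{1-\ol\rho^2}\Big\}(V_\rho-V_0).
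\end{equation}
No constant smaller than $K$ makes $(\ref{3.11})$ true for all such models, claims and bands.
\end{theorem}

\begin{proof}
The first two inequalities in (\ref{3.10}) are clear. Averaging the risks at $h$ and $-h$, we obtain, for every bounded $\rho\ge0$,
\begin{equation}\label{3.12}
  J_\rho(\theta)\ge\|\xi-Gu\|^2+N(\rho u)^2\ge\|\xi-Gu\|^2+K^{-1}\ol N(\rho u)^2.
\end{equation}
With $\rho^+=\sqrt K\kappa$ in place of $\rho$, the right-hand side is $\Phi(u)\ge\ol V_\rho$. This proves (\ref{3.10}).

We have $\|\xi-Gu\|^2\ge V_0$ and $\ol N(\kappa u)^2\le(1-\ol\rho^2)^{-1}\ol N(\rho u)^2$. Hence (\ref{3.12}) also gives
$$
  \ol V_\rho-V_0\le\Phi(u)-V_0\le\frac K{1-\ol\rho^2}\,(J_\rho(\theta)-V_0)
$$
for every $\theta$.

The factor $\pi/2$ comes from the usual Gaussian proof of the little Grothendieck theorem. Fix $\theta$ and put $\eta=G(u-\varphi)$. By (\ref{3.1}), the risk at any $h$, in either band, equals $V_0+\|\eta+G(\rho hu)\|^2$. For square-integrable $Y$, real or $\bH$-valued, let
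$$
  \ell(Y)=|E(\eta Y)|+\int\sum_j\rho_j|u_j|\,|(G^*Y)_j|\,d\mu.
$$
If $Y$ is real, choosing the signs $h_j$ shows that $\ell(Y)\le(J_\rho(\theta)-V_0)^{1/2}\|Y\|$. Let $Y$ be $\bH$-valued with coordinates $Y_i$. Apply the last inequality to $\sum_ig_iY_i$, where the $g_i$ are independent standard Gaussian variables, and average over the $g_i$. This gives
$$
  \sqrt{2/\pi}\;\ell(Y)\le(J_\rho(\theta)-V_0)^{1/2}\|Y\|.
$$
For $h$ in the mean-square band and $Y=\eta+G(\rho hu)$ we have $\|Y\|^2\le\ell(Y)$. Therefore $\ol J_\rho(\theta)-V_0\le\frac\pi2(J_\rho(\theta)-V_0)$, and (\ref{3.11}) is proved.

For the last assertion take any model and any $w\ne0$. Let $\sg^0$ be the identity matrix, $\xi=Gw$, and $\rho_j\equiv\ol\rho\to0$. Then $V_0=0$ and $V_\rho\le J_\rho(\theta^0)=\ol\rho^2N(w)^2$. Since $\|G(w-v^*)\|^2\le\Phi(v^*)\le\Phi(w)\to0$, we have $v^*\to w$. Also $\ol V_\rho\ge\ol\rho^2\ol N(v^*)^2$. Hence
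$$
  \liminf_{\ol\rho\to0}\frac{\ol V_\rho}{V_\rho}\ge\frac{\ol N(w)^2}{N(w)^2},
$$
and the right-hand side can be arbitrarily close to $K$.
\end{proof}

The ordinary hedge $\theta^0$ has no guarantee of this kind, as the following example shows.

\smallskip
{\bf Diffusion model with constant drift.}
Let $d=1$, let $M$ be a Wiener process, and let $\sg^0=1$. Let $k>0$ and $\rho\in(0,1)$ be constants. Take $H=I_{\{S_T\le0\}}$ and $x=0$. Comparison with the zero strategy gives
$$
  J_\rho(\theta^*)\le\ol V_\rho\le EH^2\le e^{-k^2T/2}.
$$

The process $S$ is a Wiener process under a measure whose density is proportional to $\cE_T$, where $\cE_t=\exp(-kS_t-k^2t/2)$. So $\cE_T$ is orthogonal to $G(L_1^2)$, and $H=\frac12+G\psi$ with $\psi\in L_1^2$ and $|\psi_t|\le(T-t)^{-1/2}$. Since $\cE_T=1-G(k\cE)$, the decomposition (\ref{3.1}) holds with $\varphi=\psi+\frac k2\cE$ and $\xi^\perp=\frac12\cE_T$. Taking $h=I_{[0,1]}$, we find
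$$
  J_\rho(\theta^0)-V_0\ge\rho^2E(\varphi\cdot S)_1^2\longrightarrow\frac{\rho^2}4E(1-\cE_1)^2=\frac{\rho^2}{4}\big(1-e^{-k^2}\big)\quad\text{as }T\to\infty.
$$
Thus the worst-case excess risk of $\theta^0$ stays away from zero, while the total worst-case risk of $\theta^*$ decreases exponentially.

\subsection{Entrywise misspecification of the volatility matrix}
Finally we consider the multidimensional class of \cite{LT},
\begin{equation}\label{3.13}
  \sg=\sg^0+\delta h,\qquad h\text{ a predictable $d\times d$ matrix},\quad|h_{ij}|\le1,
\end{equation}
where $\delta>0$ is any constant. Let $J^\Box(\theta)$ be the worst-case risk over this class. Choose a constant $\varkappa_0$ such that
$$
  |((\sg^0)')^{-1}z|_1\le\varkappa_0\max_j|z_j|\quad\text{for all }z\in\bR^d.
$$
The counterpart of (\ref{3.3}) is the problem
\begin{equation}\label{3.14}
  \text{minimize}\quad\|\xi-G((\sg^0)'\theta)\|^2+\delta^2\int|\lb^m|_1\,|\theta|_1^2\,d\mu\quad\text{over }\theta\in L_d^2,\ m\in\cM.
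\end{equation}

\begin{theorem}\label{t3.3}
In the model $(\ref{3.13})$, under condition {\rm(B)} and for any $H\in L^2(P)$, the strategies in all minimizing sequences of $(\ref{3.14})$ converge in $L_d^2$ to the same limit $\widehat\theta$. This limit satisfies
$$
  J^\Box(\widehat\theta)-V_0\le K\min\{2,\,1+2\delta\varkappa_0\}\,\Big(\inf_\theta J^\Box(\theta)-V_0\Big).
$$
\end{theorem}

\begin{proof}
Let $w(\theta)$ be the process all of whose $d$ components equal $\delta|\theta|_1$. Put
$$
  n(\theta)=\ol N(w(\theta)),\qquad\Psi(\theta)=\|\xi-G((\sg^0)'\theta)\|^2+n(\theta)^2.
$$
Since $\ol N$ is a monotone continuous norm, $n$ is a continuous norm. So $\Psi$ is strongly convex and has a unique minimizer $\widehat\theta$. By (\ref{2.4}), the functional in (\ref{3.14}) is at least $\Psi(\theta)$. By (\ref{2.5}) and approximation with bounded $\theta$, as in the proof of Theorem \ref{t3.1}, its infimum is $\Psi(\widehat\theta)$. Strong convexity now gives the convergence.

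As $h$ runs over (\ref{3.13}), the process $f=\delta h'\theta$ runs over all predictable processes with $|f_j|\le\delta|\theta|_1$. Averaging over $f$ and $-f$, as in (\ref{3.12}), we obtain
\begin{equation}\label{3.15}
  \Psi(\widehat\theta)-V_0\le\Psi(\theta)-V_0\le K\,(J^\Box(\theta)-V_0)\quad\text{for all }\theta.
\end{equation}

Now let $|f_j|\le\delta|\widehat\theta|_1$ and $Y=\xi-G((\sg^0)'\widehat\theta)$. By (\ref{3.1}) and the triangle inequality,
\begin{equation}\label{3.16}
  \|Y-Gf\|^2-V_0\le\big(\|Y-\xi^\perp\|+n(\widehat\theta)\big)^2\le2\,(\Psi(\widehat\theta)-V_0).
\end{equation}
Next, put $\vartheta=((\sg^0)')^{-1}f$. Then $|\vartheta|_1\le\delta\varkappa_0|\widehat\theta|_1$, so $n(\vartheta)\le\delta\varkappa_0\,n(\widehat\theta)$. The inequality $\Psi(\widehat\theta\pm t\vartheta)\ge\Psi(\widehat\theta)$ yields, as $t\downarrow0$,
$$
  |E(Y\,Gf)|\le n(\widehat\theta)\,n(\vartheta)\le\delta\varkappa_0\,n(\widehat\theta)^2.
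$$
Consequently,
\begin{equation}\label{3.17}
\begin{aligned}
  \|Y-Gf\|^2-V_0&\le\|Y\|^2-V_0+(1+2\delta\varkappa_0)\,n(\widehat\theta)^2\\
  &\le(1+2\delta\varkappa_0)(\Psi(\widehat\theta)-V_0).
\end{aligned}
\end{equation}
Take the supremum over $f$ in (\ref{3.16}) and (\ref{3.17}), and apply (\ref{3.15}).
\end{proof}

\end{document}
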